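# A logarithmically faster algorithm for the dense trust region subproblem based on random rounding

Claude

*Autonomous unpublished manuscript*

**Abstract** Let a two-sided trust region subproblem have an $n\times n$ matrix with $N\ge n$ nonzero entries and a known norm bound $\rho$, and put $\kappa=\rho/\epsilon\ge2$. Wang and Xia solve it to accuracy $\epsilon$, with high probability, in time $O(N\sqrt\kappa\log n)$. On a word RAM with logarithmic word length and access to the matrix entries, we lower this to
$$O\Big(N+\sqrt\kappa\,\min\Big\{N\log\frac{2n^2}{N},\ n^2\frac{\log\ell}{\ell}\Big\}\Big),\qquad \ell=\log(\kappa\log n).$$
The new bound is never of larger order, and it is of smaller order whenever $N\ge n^{2-o(1)}$. For a dense matrix and fixed $\kappa$ it is $O(n^2)$, the time needed to read the input.

**Keywords** Trust region subproblem · Random rounding · Accelerated gradient method · Table lookup · Linear time complexity

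## 1 Introduction

We study the two-sided trust region subproblem
$$\text{(TTRS)}\qquad \min\ f(x)=\tfrac12x^TAx+b^Tx\quad\text{s.t.}\quad \alpha\le x^Tx\le1,$$
with a symmetric matrix $A\in\mathbb R^{n\times n}$ and $0\le\alpha\le1$. The case $\alpha=0$ is the classical trust region subproblem (TRS), and the case $\alpha=1$, $b=0$ is the smallest eigenvalue problem. Throughout, $n\ge4$, the integer $N\in[n,n^2]$ bounds the number of nonzero entries of $A$, and a bound $\rho\ge\|A\|$ is given. We take $0<\epsilon\le\rho/2$ and put $\kappa=\rho/\epsilon$. Logarithms have base 2.

Hazan and Koren [8] gave the first approximation algorithm for (TRS) whose time is linear in $N$ up to logarithmic factors. Wang and Xia [19] solve (TTRS) to accuracy $\epsilon$, with probability $1-\delta$, in time
$$O\Big(N\sqrt\kappa\,\log\frac n\delta\Big).\tag{1}$$
Ho-Nguyen and Kılınç-Karzan [9] and Carmon and Duchi [3] obtain the same rate for (TRS). Jiang and Li [10] treat a general quadratic constraint.

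The bound (1) cannot be improved by taking fewer products with $A$. In large dimension, $\Omega(\sqrt\kappa\log n)$ products are needed already for the eigenvector problem [17]. Reading the entries is known to help in eigenvalue problems and linear systems with a favorable spectrum [4–6]. For arbitrary spectra we know of no improvement on (1), apart from direct methods at high accuracy.

We show that the products can be made cheaper without increasing the order of their number. With $\ell=\log(\kappa\log n)$, our running time is
$$O\left(\Big[N+\sqrt\kappa\,\min\Big\{N\log\frac{2n^2}{N},\ n^2\frac{\log\ell}{\ell}\Big\}\Big]\frac{\log(n/\delta)}{\log n}\right).\tag{2}$$
For $N=\Theta(n^2)$ this saves at least a factor of order $\log n$ over (1). If also $\kappa=n^{\Theta(1)}$, it saves a factor of order $\log^2n/\log\log n$. We claim no gain for $N\le n^{2-\Omega(1)}$.

Time is counted on a word RAM with words of $\Theta(\log(n\kappa))$ bits. An arithmetic operation, a memory access, or the drawing of a random word takes unit time. The data are fixed-point numbers of $O(1)$ words, and $A$ is given as a list of its nonzero entries. Thus the gain does not come from unit-cost arithmetic on long numbers. The output has the form $x+\gamma y$, where $x,y$ are rational vectors and $\gamma$ is a root of a scalar quadratic equation.

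Several ingredients come from earlier work.

- Random rounding of a matrix to speed up spectral computations is due to Achlioptas and McSherry [1].
- Our product routines adapt the mailman algorithm of Liberty and Zucker [13] and the table method of Williams [20].
- Random rounding of gradients appears in [2], and Nesterov's method [15] is known to tolerate unbiased relative noise [12,18]. Low-precision preconditioners are also standard; see, e.g., [11].
- The eigenvalue stage is a noisy power method [7] with shift and inversion [6].
- The multiplier search and the final step along an approximate eigenvector follow [14,19].

What we add is a bound on the noise of the accelerated method in every single direction, which is preserved when the method is nested inside itself. Together with a drift argument, it shows that $O(\log n)$ solves of constant accuracy detect a small eigenvalue. This holds although almost all vectors that we multiply have only $O(1)$ bits per coordinate on average.

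Section 2 rounds the matrix and builds the product routines. Section 3 analyzes the accelerated method with rounded residuals. Section 4 solves (TTRS) and proves (2). Section 5 concludes.

## 2 Random rounding and fast products

Until the proof of Theorem 2, we assume
$$\rho=1,\qquad \epsilon=1/\kappa\text{ is a power of two},\qquad \|b\|\le\kappa\le n^{c_0},\qquad n\ge n_0,\tag{3}$$
where $c_0$ and then $n_0$ are sufficiently large absolute constants. In particular, $2\le\ell=O(\log n)$. Powers of two may have negative exponents.

To *round* a number $a$ with step $\Delta$ means to replace it by one of the two neighboring multiples of $\Delta$, chosen at random so that the mean is $a$. Multiples of $\Delta$ are left unchanged.

**Lemma 1** *Let $M$ be symmetric with $\|M\|\le2$, and let $0<\eta\le1$. Let $\Delta$ be the largest power of two not exceeding $\eta/(4\sqrt n)$. Round the entries of $M$ on and above the diagonal independently with step $\Delta$, and call the resulting symmetric matrix $\Delta Z$. With probability at least $1-2e^{-n}$,*
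$$\|\Delta Z-M\|\le\eta,\qquad \|Z\|_F\le24n/\eta.$$

*Proof* Put $E=\Delta Z-M$. For a unit vector $x$, Hoeffding's inequality gives $\Pr(|x^TEx|>2\Delta\sqrt n)\le2e^{-4n}$. The unit sphere has a $1/4$-net of at most $9^n$ points, and $\|E\|$ is at most twice the maximum of $|x^TEx|$ on this net. A union bound gives the first inequality. The second follows from $\|\Delta Z\|_F\le3\sqrt n$. $\square$

Let $\widehat A$ be the rounding of $A$ with accuracy $\epsilon$, so that $\|\widehat A\|\le2$. From now on, $\eta$ is the largest power of two not exceeding $\max\{\epsilon,\ell^{-6}\}$, and $\widetilde A$ is the rounding of $\widehat A$ with accuracy $\eta$. We condition on the success of both roundings. Both matrices have at most $N$ nonzero entries, and $1/\eta\le2\ell^6$. If $\eta=\epsilon$, then $\widetilde A=\widehat A$. Otherwise $\epsilon<\eta\le\ell^{-6}$.

The next lemma is a sparse form of the mailman algorithm [13].

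**Lemma 2** *Let $Z$ be an $n\times n$ integer matrix. Let $D\ge1$ and $S\in[n,n^2]$ be integers with $\sum_{i,j}\lceil|Z_{ij}|/D\rceil=O(S)$. After $O(S)$ preprocessing, any product $Zx$ can be computed in $O(S\log(2Dn^2/S)/\log n)$ operations.*

*Proof* Put $q=\lceil n^2/S\rceil$ and $k=\lfloor\log n/(4\log(17Dq))\rfloor$. If $k=0$, the ordinary product meets the bound. Suppose $k\ge1$, which implies $S\ge n^{7/4}$.

Write each $Z_{ij}$ as a sum of $\lceil|Z_{ij}|/D\rceil$ integer digits from $[-D,D]$. Divide the columns into blocks of width $kq$. For each row and block, list the pairs (column, digit) in column order. Cut this list into pieces of length $k$, padding the last piece with zero digits. The total number of pieces is
$$O\big(S/k+n\lceil n/(kq)\rceil\big)=O(S/k).$$
The number of different pieces in one block is at most
$$\binom{kq+k-1}{k}(2D+1)^k\le(17Dq)^k\le n^{1/4}.$$
Radix sorting identifies equal pieces in time $O(S)$.

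Given $x$, evaluate the linear form of each different piece once. This costs $O(kn^{5/4})=O(S/k)$. Then add up the values of the pieces in each row, at cost $O(S/k)$. $\square$

If the vector also has small integer entries, the method of [20] gives a further saving.

**Lemma 3** *Let $Z$ be an $n\times n$ integer matrix with at most $N$ nonzero entries and $\|Z\|_F=O(\ell^6n)$. After preprocessing in time $O(N+\sqrt\kappa\,n^2\log\ell/\ell)$, the product $Zz$ with any integer vector satisfying $\|z\|_1=O(n)$ can be computed in time*
$$O\Big(\frac{n^2\log\ell}{\ell\log n}\Big).$$

*Proof* Put $D=\lceil\ell^7\rceil$. The entries with $|Z_{ij}|>D$ satisfy
$$\sum\lceil|Z_{ij}|/D\rceil\le2\|Z\|_F^2/D^2=O(n^2/\ell).$$
Lemma 2 with $S=\lceil n^2/\ell\rceil$ handles them within the stated bounds. After separating positive and negative parts, we may therefore assume $0\le Z_{ij}\le D$ and $z\ge0$.

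Divide the columns into blocks of width $k=\lceil\ell/4\rceil$. For each block, tabulate $Zy$ for all nonnegative integer vectors $y$ that are supported in the block and satisfy $\|y\|_1\le k$. The unary code of $y$ is an address of $2k$ bits, so a block has at most $4^k\le4\sqrt{\kappa\log n}$ table entries.

The coordinates of $Zy$ lie in $[0,kD]$. Hence we can pack $p=\Theta(\log n/\log\ell)$ of them into a word whose value is less than $\sqrt n$. Packing the columns of $Z$ takes time $O(N+n^2/p)$. Each further table entry is the sum of an earlier entry and a column. The preprocessing therefore takes time $O(N+4^kn^2/(kp))$, which is within the bound.

Given $z$, split it in time $O(n)$ into $O(n/k)$ tabulated vectors $y$. For each of the $\lceil n/p\rceil$ word positions, count how often each word value occurs among the corresponding vectors $Zy$. Then unpack each value once, multiply it by its count, and add. The total time is $O(n^2/(kp)+n^{3/2})$, as required. $\square$

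A *coarse product* is a product $\widetilde Az$ with $z$ integer and $\|z\|_1=O(n)$. A *fine product* is a product $\widehat Ax$ with an arbitrary fixed-point vector $x$. Define
$$\Lambda=\log\frac{2n^2}{N},\qquad \tau=\frac1{\log n}\min\Big\{N\Lambda,\ n^2\frac{\log\ell}{\ell}\Big\}.\tag{4}$$
Note that $n=O(\tau)$ and $N\Lambda=O(n^2)$.

**Lemma 4** *After preprocessing in time $O(N+\tau\sqrt\kappa\log n)$, a coarse product costs $O(\tau)$ and a fine product costs $O(\ell^2\tau)$.*

*Proof* Let $Z$ be the integer matrix of the rounding with accuracy $\eta'\in\{\epsilon,\eta\}$, and put $D=\lceil n/(\eta'\sqrt N)\rceil$. By the Cauchy–Schwarz inequality and Lemma 1,
$$\sum_{i,j}\lceil|Z_{ij}|/D\rceil\le N+\sqrt N\,\|Z\|_F/D\le25N.$$
By Lemma 2, a product with $Z$ costs
$$O\big(N(\Lambda+\log(1/\eta'))/\log n\big).\tag{5}$$
For fine products, $\log(1/\epsilon)\le\ell$, so (5) is $O(\ell N\Lambda/\log n)=O(\ell^2\tau)$.

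For coarse products, use Lemma 3 if the second term attains the minimum in (4). Otherwise $n^2/N\ge\ell/\log\ell$. Then $\log(1/\eta)=O(\log\ell)=O(\Lambda)$, and (5) is $O(\tau)$. $\square$

## 3 An accelerated gradient method with rounded residuals

Let $P\succ0$. We call a randomized procedure $\mathcal P$ an *$(s,\beta)$-estimator of $P$* if, for every input $g$,
$$\mathbb E\,\mathcal P(g)=Pg,\qquad \operatorname{Cov}\mathcal P(g)\preceq\frac{s\,g^TPg+\beta}{n}\,P.\tag{6}$$
Each call uses fresh randomness. The factor $1/n$ means that the noise cannot concentrate in one direction. The small term $\beta$ only serves to keep all numbers short. For $c>0$, the procedure $c\mathcal P$ is an $(s,c\beta)$-estimator of $cP$.

Rounding gives the basic example. Let $s_0=2^{-20}$, and let $\Delta_0$ be the largest power of two not exceeding $\epsilon/n^3$. Given $g$, let $\Delta$ be the largest power of two not exceeding $\max\{\Delta_0,\|g\|\sqrt{s_0/n}\}$. Round the coordinates of $g$ independently with step $\Delta$, and call the result $\mathcal Q(g)=\Delta z$. Its covariance is at most $\Delta^2I$, so $\mathcal Q$ is an $(s_0,n\Delta_0^2)$-estimator of $I$. Moreover,
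$$\|z\|_1\le n+\sqrt n\,\|g\|/\Delta=O(n).\tag{7}$$

The following method approximates $B^{-1}r$ for $B\succ0$, with an estimator as its preconditioner.

**Algorithm 1**

1. *Set $x_{-1}=x_0=0$.*
2. *For $k=0,\dots,T-1$, set $y_k=2x_k-x_{k-1}$ and $x_{k+1}=y_k+\mathcal P(r-By_k)$.*
3. *Return $\bar x=\frac1T\sum_{k=1}^Tx_k$ and $B\bar x$.*

We store $Bx_k$ together with $x_k$. Each step then needs one product with $B$, and the vector being multiplied is the output of $\mathcal P$.

**Theorem 1** *Let $\mathcal P$ be an $(s,\beta)$-estimator of $P$ with $s\le1/8$. Suppose that $C=B^{1/2}PB^{1/2}$ satisfies $\nu I\preceq C\preceq\frac12I$ with $\nu>0$, and let $T\ge8/\sqrt\nu$. Then the map $r\mapsto\bar x$ is a $(16s,3T\beta)$-estimator of a symmetric matrix $H$ with*
$$\tfrac34B^{-1}\preceq H\preceq\tfrac54B^{-1}.\tag{8}$$

*Proof* Put
$$e_k=B^{1/2}x_k-B^{-1/2}r,\qquad d_k=2e_k-e_{k-1},\qquad g_k=r-By_k=-B^{1/2}d_k.$$
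Then $e_{-1}=e_0=-B^{-1/2}r$ and
$$e_{k+1}=(I-C)d_k+\zeta_k,\qquad \zeta_k=B^{1/2}\big(\mathcal P(g_k)-Pg_k\big).$$
The $\zeta_k$ are martingale differences. By (6), their conditional covariances are at most $(a_k/n)C$, where $a_k=s\,d_k^TCd_k+\beta$.

For $\lambda=\sin^2\theta$ with $0<\theta\le\pi/4$, define
$$p_k(\lambda)=\cos^k\theta\,\cos k\theta,\qquad R_k(\lambda)=\cos^k\theta\,\frac{\sin(k+1)\theta}{\sin\theta}.$$
Both sequences satisfy $w_{k+1}=(1-\lambda)(2w_k-w_{k-1})$, with $p_{-1}=p_0=1$, $R_{-1}=0$ and $R_0=1$. Therefore
$$e_k=p_k(C)e_0+\sum_{j<k}R_{k-1-j}(C)\zeta_j.\tag{9}$$
The definitions also give
$$p_k(\lambda)^2\le(1-\lambda)^k,\qquad \lambda R_k(\lambda)^2\le(1-\lambda)^k.\tag{10}$$

We first bound $\Sigma=\sum_{k<T}\mathbb Ea_k$, which is finite by induction on $k$. We have $(I-C)d_k=e_{k+1}-\zeta_k$ and $I-C\succeq\frac12I$. So (9), (10) and the orthogonality of the $\zeta_j$ give
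$$\mathbb E\,d_k^TCd_k\le4\,e_0^TC(I-C)^{k+1}e_0+4\sum_{j<k}\mathbb E\,\zeta_j^T(I-C)^{k-j}\zeta_j.$$
Sum over $k$, using $\sum_{i\ge1}(I-C)^i\preceq C^{-1}$ and $\mathbb E\,\zeta_j^TC^{-1}\zeta_j\le\mathbb Ea_j$. The result is $\Sigma\le4s\|e_0\|^2+4s\Sigma+T\beta$, and hence
$$\Sigma\le8s\,r^TB^{-1}r+2T\beta.\tag{11}$$

Next let $\bar p=\frac1T\sum_{k=1}^Tp_k$. By (9), $\mathbb E\bar x=Hr$ with
$$H=B^{-1/2}(I-\bar p(C))B^{-1/2}.$$
We have $p_k=\operatorname{Re}w^k$ for $w=e^{i\theta}\cos\theta$, and $|1-w|=\sqrt\lambda$. Summing the geometric series gives $|\bar p(\lambda)|\le2/(T\sqrt\lambda)\le1/4$ on the spectrum of $C$. This proves (8).

Finally,
$$B^{1/2}(\bar x-Hr)=\sum_{j<T}W_j(C)\zeta_j,\qquad W_j=\frac1T\sum_{i=0}^{T-1-j}R_i.$$
By (10), $\lambda W_j(\lambda)^2\le1$. Consequently,
$$\operatorname{Cov}\bar x\preceq\frac\Sigma nB^{-1}\preceq\frac{4\Sigma}{3n}H.$$
By (8) and (11), $\frac43\Sigma\le16s\,r^THr+3T\beta$. $\square$

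We always take $T$ to be the smallest power of two with $T\ge8/\sqrt\nu$. Since Theorem 1 turns an estimator into an estimator, it can be applied twice.

**Corollary 1** *Let $\mu\ge\epsilon$, and let $B=\widehat A+\lambda I$ satisfy $\mu I\preceq B\preceq(\mu+5)I$. Put $s=2^{-12}$ and $\beta=\epsilon/(4n^3)$. There is an $(s,\beta)$-estimator $\mathcal H$ of a matrix $H$ satisfying (8). It returns $x=\mathcal H(r)$ and $Bx$ in time*
$$O\Big(\tau\Big(\frac1{\sqrt\mu}+\frac{\sqrt\kappa}{\log\kappa}\Big)\Big).\tag{12}$$

*Proof* Let $c$ be the largest power of two not exceeding $1/(2\mu+16)$. If $\eta=\epsilon$, apply Theorem 1 to $B$ and $c\mathcal Q$. By (7), this uses $O(\sqrt{1+1/\mu})$ coarse products, which is within (12).

Suppose now that $\epsilon<\eta\le\ell^{-6}$. The matrix $\widetilde B=\widetilde A+(\lambda+2\eta)I$ satisfies
$$B+\eta I\preceq\widetilde B\preceq B+3\eta I.$$
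Its spectrum thus lies in $[\mu+\eta,\mu+8]$. Apply Theorem 1 to $\widetilde B$ and $c\mathcal Q$. This gives an estimator $\widetilde{\mathcal H}$ of a matrix $\widetilde H$, and one call uses $T_1=O(\sqrt{(\mu+1)/(\mu+\eta)})$ coarse products. Since $B\preceq\widetilde B\preceq(1+3\eta/\mu)B$,
$$\frac{3\mu}{16(\mu+3\eta)}B^{-1}\preceq\frac14\widetilde H\preceq\frac5{16}B^{-1}.$$
Apply Theorem 1 again, now to $B$ and $\frac14\widetilde{\mathcal H}$, with $T_2=O(\sqrt{(\mu+\eta)/\mu})$ steps.

In total there are $T_1T_2=O(\sqrt{1+1/\mu})$ coarse products and $T_2$ fine products. By Lemma 4, the fine products cost $O(\ell^2\tau(1+\ell^{-3}\mu^{-1/2}))$. Since $\kappa>\ell^6$, we have $\ell^2\le\sqrt\kappa/\ell\le\sqrt\kappa/\log\kappa$. This proves (12).

In both cases the first noise parameter is at most $256s_0=s$. The second is $O(\sqrt\kappa\,n\Delta_0^2)$, which is at most $\beta$ for $n\ge n_0$. $\square$

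## 4 The approximation scheme and its complexity

We first locate the smallest eigenvalue of $\widehat A$, and then search for the Lagrange multiplier. Below, $s$ and $\beta$ have the values in Corollary 1, $\lambda_1(\cdot)$ denotes the smallest eigenvalue, and $\Gamma=2^{24}$. Word lengths are checked in the proof of Theorem 2.

The following test takes $B$, $\mu$ and $\mathcal H$ as in Corollary 1.

**Algorithm 2** *Set $v=0$, and repeat the following steps at most $\lceil112\ln n\rceil$ times.*

1. *Draw $\xi$ uniformly from $\{-1,1\}^n$ and compute $x=\mathcal H(v+\xi)$.*
2. *If $x\ne0$ and $x^TBx\le\Gamma\mu\|x\|^2$, return $x$.*
3. *If $x=0$, set $v=0$. Otherwise set $v=2^jx$, with the integer $j$ chosen so that $\sqrt n/2<\|v\|\le\sqrt n$.*

**Lemma 5** *If $\mu\le1$ and $\lambda_1(B)\le2\mu$, then Algorithm 2 returns a vector with probability at least $1-n^{-3}$.*

*Proof* Let $h$ be the largest eigenvalue of $H$, with unit eigenvector $u$. By (8), $h\ge3/(8\mu)$, and in particular $\beta\le snh$. Define
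$$m(v)=\max\{4,|u^Tv|\},\qquad \Phi(v)=4/m(v).$$
Throughout the algorithm, $1/\sqrt n\le\Phi(v)\le1$. Consider one round that starts at $v$. Let $G$ be the event that it does not return, and let $v'$ be the next iterate. We show that
$$\mathbb E[\Phi(v')\mathbf 1_G]\le\tfrac{31}{32}\Phi(v).\tag{13}$$

Put $g=v+\xi$, so that $g^THg\le4nh$. By (6),
$$u^Tx/h=u^Tv+u^T\xi+\zeta,\qquad \mathbb E[\zeta\mid\xi]=0,\qquad \mathbb E[\zeta^2\mid\xi]\le5s.$$
Let $F$ be the event $|u^Tx|<h\,m(v)/16$. There are two cases.

(a) Suppose $|u^Tv|\le4$, so that $\Phi(v)=1$. The variable $u^T\xi$ is symmetric, with second moment 1 and fourth moment at most 3. The Paley–Zygmund inequality gives $\Pr(|u^T\xi|\ge1/2)\ge3/16$. By symmetry, $\Pr(|u^Tv+u^T\xi|\ge1/2)\ge3/32$. Also, $\Pr(|\zeta|>1/4)\le80s\le1/32$. Thus $\Pr(F)\le15/16$.

(b) Suppose $|u^Tv|>4$. Then $F$ implies $|u^T\xi+\zeta|>m(v)/2$. Chebyshev's inequality gives $\Pr(F)\le4(1+5s)/m(v)^2\le\frac5{16}\Phi(v)$.

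In both cases $\Pr(F)\le\frac{15}{16}\Phi(v)$. On $G\setminus F$ we have $|u^Tv'|\ge\sqrt n\,h\,m(v)/(32\|x\|)$, and hence
$$\Phi(v')\le\frac{32\|x\|}{h\sqrt n}\,\Phi(v).\tag{14}$$

By (8), $HBH\preceq\frac54H$ and $\operatorname{tr}(BH)\le\frac54n$. Together with (6), these give
$$\mathbb E[x^TBx\mid\xi]\le\tfrac54g^THg+\tfrac54(s\,g^THg+\beta)\le6nh.$$
On $G$ we have $\|x\|^2\le x^TBx/(\Gamma\mu)$. Therefore
$$\mathbb E[\|x\|\mathbf 1_G]\le\sqrt{6nh/(\Gamma\mu)}\le4h\sqrt{n/\Gamma}.$$
By (14), the event $G\setminus F$ contributes at most $128\Phi(v)/\sqrt\Gamma=\Phi(v)/32$ to the left side of (13). The event $F$ contributes at most $\Pr(F)$. This proves (13).

Iterating (13), the probability that $L$ rounds pass without a return is at most $\sqrt n\,(31/32)^L$. This is at most $n^{-3}$ for $L\ge112\ln n$. $\square$

**Lemma 6** *In time $O(\tau\sqrt\kappa\log n)$, with probability $1-O(n^{-3}\log n)$, one can find a multiple $\sigma\in[-3,2]$ of $\epsilon$ and a vector $v\ne0$ such that*
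$$\widehat A-\sigma I\succeq\epsilon I,\qquad v^T(\widehat A-\sigma I)v\le\Gamma\epsilon\|v\|^2.\tag{15}$$

*Proof* Start with $\sigma=-3$ and $\mu=1$. Run Algorithm 2 repeatedly with $B=\widehat A-\sigma I$, and update as follows.

- If no vector is returned, increase $\sigma$ by $\mu$.
- If a vector is returned and $\mu>\epsilon$, halve $\mu$.
- If a vector is returned and $\mu=\epsilon$, stop.

We claim that $\mu\le\lambda_1(B)\le2\Gamma\mu$ throughout. This holds at the start. A returned vector shows that $\lambda_1(B)\le\Gamma\mu$, so halving $\mu$ preserves the claim. An increase of $\sigma$ violates it only if $\lambda_1(B)<2\mu$ and no vector was returned. By Lemma 5, this has probability at most $n^{-3}$ per test. Since $B\preceq5I$, Corollary 1 applies as long as the claim holds.

While it holds, each value of $\mu$ is used in at most $2\Gamma$ tests. So there are $O(\log\kappa)=O(\log n)$ tests, and the last one gives (15). Each test calls $\mathcal H$ $O(\log n)$ times. The sum of (12) over $\mu=1,\frac12,\dots,\epsilon$ is $O(\tau\sqrt\kappa)$. $\square$

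**Lemma 7** *Given $\sigma$ and $v$ as in Lemma 6, one can find a feasible point of (TTRS) with objective error $O(\epsilon)$ in time $O(\tau\sqrt\kappa\log n)$, with probability $1-O(n^{-3}\log n)$.*

*Proof* Let $\widehat f$ be $f$ with $\widehat A$ in place of $A$. Then $|f-\widehat f|\le\epsilon/2$ on the unit ball. For $\lambda\ge-\sigma$, define
$$L_\lambda(x)=\widehat f(x)+\tfrac\lambda2\|x\|^2,\qquad d(\lambda)=\min_xL_\lambda(x).$$
Put $t_\lambda=1$ if $\lambda\ge0$, and $t_\lambda=\alpha$ if $\lambda<0$. Every feasible $y$ satisfies $\widehat f(y)\ge d(\lambda)-\lambda t_\lambda/2$. It is therefore enough to find $\lambda$ and a feasible $x$ with
$$L_\lambda(x)\le d(\lambda)+O(\epsilon),\qquad \lambda(t_\lambda-\|x\|^2)\le\epsilon.\tag{16}$$

*Minimizing the Lagrangian.* Let $\lambda_j^*=-\sigma+j\epsilon$ for $0\le j\le J=8\kappa^2$, and write $L_j,d_j,t_j$ for the corresponding quantities. Corollary 1 applies to $B=\widehat A+\lambda_j^*I$ with $\mu=(j+1)\epsilon$. Starting from $x=0$, iterate
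$$x\leftarrow x+\mathcal H(-b-Bx).$$
Put $e=x+B^{-1}b$ and $\|e\|_B^2=e^TBe$. By (6) and (8), the next error $e'$ satisfies
$$\mathbb E\|e'\|_B^2\le\tfrac1{16}\|e\|_B^2+\tfrac54\big(\tfrac54s\|e\|_B^2+\beta\big)\le\tfrac14\|e\|_B^2+2\beta.$$
Initially $\|e\|_B^2\le\kappa^3$. After $O(\log n)$ steps we thus have $\mathbb E\|e\|_B^2\le\epsilon/n^3$. With probability at least $1-n^{-3}$, the resulting point $x_j$ satisfies
$$\|x_j+B^{-1}b\|_B^2\le\epsilon,\qquad\text{and so}\qquad L_j(x_j)\le d_j+\epsilon.\tag{17}$$
We use only $O(\log n)$ indices, and assume (17) for all of them.

Call $j$ *short* if $\|x_j\|^2\le t_j$, and *long* otherwise. The index $J$ is short, because $\lambda_J^*>0$ and $\|x_J\|\le1/8+\sqrt{\epsilon/(8\kappa)}<1$.

*Case (a): the index 0 is short.* Choose the sign of $v$ so that $v^T\nabla L_0(x_0)\le0$. Choose $\gamma\ge0$ so that $x=x_0+\gamma v$ has $\|x\|^2=t_0$. Then $\|\gamma v\|\le2$. By (15) and (17), $L_0(x)\le d_0+\epsilon+2\Gamma\epsilon$. Thus (16) holds.

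*Case (b): the index 0 is long.* Bisection on $\{0,\dots,J\}$ finds a long index $j$ for which $j+1$ is short. No monotonicity is needed for this. Choose $x$ on the segment $[x_j,x_{j+1}]$ as follows.

- If $t_j=t_{j+1}$, take a point with $\|x\|^2=t_{j+1}$.
- Otherwise $\lambda_j^*<0\le\lambda_{j+1}^*\le\epsilon$, $\|x_j\|^2>\alpha$ and $\|x_{j+1}\|^2\le1$. Take $x=x_{j+1}$ if this point is feasible, and a point with $\|x\|^2=\alpha$ if it is not.

In either case $x$ is feasible, and the second condition in (16) holds for $\lambda=\lambda_{j+1}^*$. Since $L_j\le L_{j+1}$ and $d_j\le d_{j+1}$, (17) shows that $L_j\le d_{j+1}+\epsilon$ at both ends of the segment. By convexity of $L_j$,
$$L_{j+1}(x)=L_j(x)+\tfrac\epsilon2\|x\|^2\le d_{j+1}+\tfrac32\epsilon.$$
This is the first condition in (16).

*Time.* The $i$th midpoint of the bisection has index at least $J2^{-i}$, and hence $\mu\ge\epsilon J2^{-i}$. The sum of (12) over these midpoints and the two endpoints is $O(\tau\sqrt\kappa)$. Each index needs $O(\log n)$ calls of $\mathcal H$. $\square$

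We now remove the assumptions (3) and obtain the main result.

**Theorem 2** *Let $n\ge4$, and let $A$ have at most $N\in[n,n^2]$ nonzero entries. Let $\rho\ge\|A\|$, $0<\epsilon\le\rho/2$ and $0<\delta<1$ be given, and put $\kappa=\rho/\epsilon$ and $\ell=\log(\kappa\log n)$. In the word RAM model of Sect. 1, there is a randomized algorithm that finds, with probability at least $1-\delta$, a point $\widetilde x$ with*
$$\alpha\le\widetilde x^T\widetilde x\le1,\qquad f(\widetilde x)\le\min_{\alpha\le x^Tx\le1}f(x)+\epsilon.$$
*Its running time is*
$$O\left(\Big[N+\sqrt\kappa\,\min\Big\{N\log\frac{2n^2}{N},\ n^2\frac{\log\ell}{\ell}\Big\}\Big]\frac{\log(n/\delta)}{\log n}\right).$$

*Proof* Changing $\rho$ and $\epsilon$ by constant factors does not affect the bound. After scaling, we may therefore assume that $\rho=1$ and that $\epsilon$ is a power of two, and an error $O(\epsilon)$ suffices.

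*The cases excluded by (3).* If $\|b\|>\kappa$, take $x=-b/\|b\|$. Every feasible $y$ satisfies
$$f(y)-f(x)\ge\tfrac12\|b\|\,\|y-x\|^2-\|y-x\|\ge-\frac1{2\|b\|}\ge-\epsilon.$$

If $\kappa>n^{c_0}$ or $n<n_0$, take $\widehat A=A$ and use exact rational arithmetic. Symmetric Gaussian elimination decides in polynomial time whether a matrix is positive semidefinite, and gives a direction of negative curvature if it is not. Bisection on the shift therefore yields (15). We then follow Lemma 7 with exact solves. The time is $(n\log\kappa)^{O(1)}$, which is $O(\sqrt\kappa/\ell)$ when $c_0$ is large enough.

*One run under (3).* Round $A$, preprocess as in Lemma 4, and apply Lemmas 6 and 7. This takes $O(N+\tau\sqrt\kappa\log n)$ operations and fails with probability $O(n^{-3}\log n)$.

*Word length.* The entries of $\widehat A$ and $\widetilde A$, the shifts, and the coordinates of all outputs of $\mathcal Q$ are multiples of a power of two of size $n^{-O(1)}$. Algorithm 1 forms integer combinations of the outputs of its preconditioner. All scalings in Corollary 1 are by powers of two of size at least $n^{-O(1)}$. Hence the iterates and the output of $\mathcal H$ lie on a dyadic grid of mesh $n^{-O(1)}$, whatever its input is.

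For the magnitudes, (9) and (10) give $\mathbb E\|e_k\|^2\le\|e_0\|^2+\Sigma$. With (11), every vector formed in a call $\mathcal H(r)$ has second moment at most $n^{O(1)}(1+\|r\|^2)$, provided no earlier test has failed. The inputs $r$ have norm at most $2\sqrt n$ in Algorithm 2, and second moment $n^{O(1)}$ in Lemma 7. A run forms $n^{O(1)}$ vectors. By Markov's inequality, all of them have norm $n^{O(1)}$, except with probability $n^{-3}$.

On this event, the rescaling in Algorithm 2 also keeps the mesh at $n^{-O(1)}$. Every number then occupies $O(1)$ words. So all arithmetic up to the final scalar equation, and all random rounding, can be performed exactly.

*Amplification.* We abort a run if it overflows, exceeds its time bound, or produces no feasible point. A run then succeeds with probability at least $1-1/n$. Perform $\lceil\log(1/\delta)/\log n\rceil$ independent runs. Evaluate $f$ to within $\epsilon$ at each output, in time $O(N)$, and return the best one. The number of runs is at most $\log(n/\delta)/\log n$, and (4) gives the stated time. $\square$

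We compare Theorem 2 with the bound (1) of [19]. For every $\delta$, the ratio of (2) to (1) is
$$O\Big(\frac{\log(2n^2/N)}{\log n}\Big).$$
This ratio is always bounded, and it tends to zero when $N\ge n^{2-o(1)}$. For $N=\Theta(n^2)$ and $\delta=1/n$, the two bounds are as follows.

| Accuracy | Bound (1) | Theorem 2 |
|---|---|---|
| $\kappa$ fixed | $O(n^2\log n)$ | $O(n^2)$ |
| any $\kappa\ge2$ | $O(n^2\sqrt\kappa\log n)$ | $O(n^2+n^2\sqrt\kappa\,\log\ell/\ell)$ |
| $\kappa=n^{\Theta(1)}$ | $O(n^2\sqrt\kappa\log n)$ | $O(n^2\sqrt\kappa\,\log\log n/\log n)$ |

There is no conflict with the lower bound of [17], because our algorithm reads the entries of $A$. For dense matrices, direct methods become preferable once $\sqrt\kappa$ exceeds roughly $n^{\omega-2}$, where $\omega$ is the exponent of matrix multiplication. With the recently announced bound $\omega\le9/4$ [16], this happens near $\kappa=\sqrt n$.

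## 5 Conclusions

We have shown that (TTRS) can be solved with $O(\sqrt\kappa\log n)$ products between coarsely rounded matrices and vectors, together with a smaller number of accurate products. On a word RAM, table lookup makes these products cheap enough to remove the factor $\log n$ from the running time for dense matrices. It also lowers the dependence on the accuracy slightly below $\sqrt\kappa$. Taking $b=0$ and $\alpha=1$ gives the same improvement for approximating an extreme eigenvalue.

Our constants are large, and the result is an asymptotic one. We leave open whether the factor $\log n$ can be removed when $N\le n^{2-\Omega(1)}$.
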